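\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\rd}{r_{\mathrm{d}}}
\newcommand{\xd}{x_{\mathrm{d}}}
\newcommand{\Jd}{J^{\mathrm{d}}}

\title{A short proof of the performance estimates for\\
MPC for tracking without terminal constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model predictive control (MPC) for tracking optimizes an artificial reference along with the input. For a scheme without terminal ingredients, Ehmann, K\"ohler and Allg\"ower bounded the transient closed-loop cost and showed that it tends to the infinite horizon optimum. Their setting comprises compact constraints, local cost controllability, regularity and descent conditions on the costs, a fixed feasible set of initial states, and a sufficiently large cost bound and horizon. The limit also requires an offset weight that tends to infinity. We give short, self-contained proofs of both results under a subset of their assumptions. The transient estimate follows from one averaging argument and one induction, without any stability theorem. Its constants are explicit, and the trajectories used for comparison need not satisfy an end-point condition. A brief additional argument gives the asymptotic result with a rate.
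\end{abstract}

\section{Introduction}

In model predictive control (MPC), the feedback is the first element of an input sequence that is optimal over a finite horizon~\cite{Gruene2017}. How much cost is lost by truncating the horizon is therefore a basic question for any MPC scheme.

\emph{MPC for tracking}~\cite{Limon2008,Limon2018} has a second source of loss. The controller tracks a steady state of its own choice, the artificial reference, and pays an offset cost if this differs from the desired one. In return, feasibility does not depend on the external reference. The variant in~\cite{Soloperto2023} replaces the terminal cost and constraints by an upper bound $\eta$ on the predicted tracking cost.

Transient performance of MPC for tracking was estimated in~\cite{Koehler2023}, and for multi-agent systems in~\cite{Koehler2025}, in both cases with terminal ingredients. Estimates without terminal ingredients for a fixed equilibrium go back to~\cite{Gruene2008}; see~\cite{Perez2026} for a recent one. The combination of artificial references and no terminal ingredients was treated by Ehmann, K\"ohler and Allg\"ower~\cite{Ehmann2025}. Their main result is the transient estimate~\cite[Thm.~2]{Ehmann2025}, from which they derive asymptotic optimality~\cite[Thm.~3]{Ehmann2025}. We are not aware of another proof of these theorems. The proof in~\cite{Ehmann2025} imports the closed-loop analysis of~\cite{Soloperto2023} and the exponential stability of standard MPC. Its main step is a horizon-independent bound on the cost of reaching the target. For this, standard MPC closed loops are concatenated along a chain of steady states, and both the time spent at each one and the length of the chain are estimated.

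In this work, we replace that construction by an inequality between two value functions, which is proved by a short induction (Proposition~\ref{prop:comparison}). The rest of the transient estimate comes from three applications of one elementary lemma (Lemma~\ref{lem:extension}). No auxiliary controller, decay rate or dwell time appears, and no result from the literature is invoked. Theorems~\ref{thm:transient} and~\ref{thm:asymptotic} below contain~\cite[Thms.~2 and~3]{Ehmann2025}, with the same initial states, the same horizon condition and the same suboptimality index.

Several ideas are borrowed. Continuing a trajectory from a point with small stage cost is a standard device~\cite{Grimm2005,Gruene2012,Boccia2014}, and summing the resulting decrease is relaxed dynamic programming~\cite{Gruene2008}. Moving the reference in steps that lower the offset cost by a fixed amount is taken from~\cite[Lem.~3]{Koehler2023} and~\cite[Lem.~1]{Ehmann2025}. These papers also separate the closed-loop cost into a tracking part and a reference error, as we do. The simplification lies in charging each time step to the tracking cost and each change of reference to the offset cost, so that the duration of the transfer never has to be estimated.

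\emph{Notation:} We write $\mathbb{N}=\{1,2,\dots\}$, $\mathbb{N}_0=\mathbb{N}\cup\{0\}$ and $|v|_w=\|v-w\|_2$. The closed ball of radius $\kappa$ around $x$ is $\mathcal{B}_\kappa(x)$. The class $\mathcal{K}_\infty$ consists of the continuous, strictly increasing, unbounded functions on $\mathbb{R}_{\ge0}$ that vanish at $0$, and $\mathcal{L}$ of the continuous, strictly decreasing functions with limit $0$. Minima and infima over the empty set equal $\infty$.

\section{Problem formulation}

The setting is that of~\cite{Ehmann2025}. The system $x(t+1)=f(x(t),u(t))$ has continuous dynamics and must respect $(x(t),u(t))\in\mathbb{Z}$, where $\mathbb{Z}\subseteq X\times U$ is compact, $X\subset\mathbb{R}^n$ is bounded and $U\subset\mathbb{R}^m$ is compact. Let $x_u(k,x)$ be the state reached from $x$ after $k$ steps of the input sequence $u$. We call a sequence of length $K$ \emph{feasible} from $x$ if $(x_u(k,x),u(k))\in\mathbb{Z}$ for $0\le k<K$. The feasible sequences with $x_u(K,x)\in X\cap\mathbb{X}$ form the set $\mathbb{U}^K_{\mathbb{X}}(x)$. The infinite feasible sequences whose state converges to $\bar x$ form the set $\mathbb{U}^\infty_{\{\bar x\}}(x)$.

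References $r=(x_r,u_r)$ range over the compact set $\mathbb{S}=\{(x,u)\in\mathbb{Z}_r\mid x=f(x,u)\}$, where $\mathbb{Z}_r\subseteq\operatorname{int}\mathbb{Z}$ is closed. The target is the best reachable reference $\rd=(\xd,u_{\mathrm d})$, which minimizes an offset cost $T:\mathbb{S}\to\mathbb{R}_{\ge0}$.

\begin{assumption}\label{asm:offset}
For some $\alpha^T_{\mathrm{lo}},\alpha^T_{\mathrm{up}}\in\mathcal{K}_\infty$, every $r\in\mathbb{S}$ satisfies
$\alpha^T_{\mathrm{lo}}(|r|_{\rd})\le T(r)\le\alpha^T_{\mathrm{up}}(|r|_{\rd})$.
\end{assumption}

We only use the consequences $T(\rd)=0$ and $T\le\alpha^T_{\mathrm{up}}(D)$, where $D=\max_{r\in\mathbb{S}}|r|_{\rd}$. Given a stage cost $\ell:X\times U\times\mathbb{S}\to\mathbb{R}_{\ge0}$, the tracking cost and the performance measure are
\[
J_K(x,u,r)=\sum_{k=0}^{K-1}\ell(x_u(k,x),u(k),r),\qquad \Jd_K(x,u)=J_K(x,u,\rd).
\]

\section{MPC for tracking}

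This section lists the remaining assumptions, defines the controller and proves that its value function decreases.

Let $\ell^*(x,r)=\min\{\ell(x,u,r)\mid(x,u)\in\mathbb{Z}\}$. The value function of standard MPC with a fixed reference is
\[
V_N(x,r)=\min\{J_N(x,u,r)\mid u\text{ of length $N$ is feasible from }x\},\qquad V_0\equiv0 .
\]
As in~\cite{Ehmann2025}, all problems written as minima are taken to have a minimizer whenever they are feasible. This is automatic if $\ell$ and $T$ are continuous.

\begin{assumption}\label{asm:quadratic}
For some $0<c_1^\ell\le c_2^\ell$, all $(x,u)\in\mathbb{Z}$ and $r\in\mathbb{S}$ satisfy
$c_1^\ell|x|_{x_r}^2\le\ell^*(x,r)\le c_2^\ell|x|_{x_r}^2$.
\end{assumption}

\begin{assumption}\label{asm:change}
For some $c_5^\ell,c_6^\ell>0$ and $\omega(s)=c_5^\ell s^2+c_6^\ell s$, all $(x,u)\in\mathbb{Z}$ and $r_1,r_2\in\mathbb{S}$ satisfy
\[
\ell(x,u,r_1)\le\ell(x,u,r_2)+\omega(|r_1|_{r_2}).
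\]
\end{assumption}

\begin{assumption}\label{asm:controllability}
For some $\sigma>0$ and $\gamma\ge1$, all $x\in X$, $r\in\mathbb{S}$ and $N\in\mathbb{N}$ satisfy
\[
\ell^*(x,r)\le\sigma\quad\Longrightarrow\quad V_N(x,r)\le\gamma\ell^*(x,r).
\]
\end{assumption}

\begin{assumption}\label{asm:descent}
For some $c_1^{\mathrm r}\ge1$ and $c_2^{\mathrm r}>0$, each $r\in\mathbb{S}$ and $\theta\in[0,1]$ admit an $\hat r\in\mathbb{S}$ with
\[
|\hat r|_r\le c_1^{\mathrm r}\theta|r|_{\rd},\qquad T(\hat r)\le T(r)-c_2^{\mathrm r}\theta|r|_{\rd}^2 .
\]
\end{assumption}

The normalizations $c_2^\ell\ge c_1^\ell$ and $c_1^{\mathrm r}\ge1$ lose no generality, because $c_2^\ell$ and $c_1^{\mathrm r}$ can always be increased.

Given a horizon $N$, a cost bound $\eta$ and a weight $\lambda(N)\ge0$, the controller solves
\begin{equation}\label{eq:mpc}
H^*_{N,\eta}(x)=\min\bigl\{J_N(x,u,r)+\lambda(N)T(r)\bigm| r\in\mathbb{S},\ u\text{ feasible from }x,\ J_N(x,u,r)\le\eta\bigr\}.
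\end{equation}
Let $\mathcal{X}_{N,\eta}$ be the set of states where~\eqref{eq:mpc} is feasible. At each of them, select any minimizer $(u,r)$ and put $\mu_{N,\eta}(x)=u(0)$ and $r^*_{N,\eta}(x)=r$. Along the closed loop $x_0=x$, $x_{k+1}=f(x_k,\mu_{N,\eta}(x_k))$, we abbreviate
\[
r_k=r^*_{N,\eta}(x_k),\qquad \ell_k=\ell(x_k,\mu_{N,\eta}(x_k),r_k),\qquad h_k=H^*_{N,\eta}(x_k).
\]
The closed-loop cost is $\Jd_K(x,\mu_{N,\eta})=\sum_{k=0}^{K-1}\ell(x_k,\mu_{N,\eta}(x_k),\rd)$.

\begin{assumption}\label{asm:scaling}
$\lambda(0)\ge1$ and $\lim_{N\to\infty}\lambda(N)=\infty$.
\end{assumption}

Assumptions~\ref{asm:offset}--\ref{asm:scaling} are Assumptions~1, 2 and 4--7 of~\cite{Ehmann2025}, with the same names for the constants. Assumption~3 of that paper is not needed. Our Assumptions~\ref{asm:quadratic} and~\ref{asm:scaling} are used only for the asymptotic estimate.

The following lemma turns a trajectory with small average cost into a bound for every horizon.

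\begin{lemma}\label{lem:extension}
Let Assumption~\ref{asm:controllability} hold and $r\in\mathbb{S}$. If $u$ of length $K\in\mathbb{N}$ is feasible from $x$ and $J=J_K(x,u,r)\le K\sigma$, then
\[
V_N(x,r)\le J+(\gamma-1)\frac{J}{K}\qquad\text{for all }N\in\mathbb{N}.
\]
\end{lemma}

\begin{proof}
At some time $p<K$, the stage cost $s$ is at most the average $J/K\le\sigma$. The first $p$ inputs cost at most $J-s$. By Assumption~\ref{asm:controllability}, they can be followed by $N$ feasible inputs that cost at most $\gamma s$. Truncating the combined sequence to length $N$ gives $V_N(x,r)\le J+(\gamma-1)s$.
\end{proof}

A first consequence is the decrease stated in~\cite[Cor.~1]{Ehmann2025}, with the same constants
\[
N_\eta=\max\Bigl\{\frac{\eta}{\sigma},\frac{\eta}{\sigma}(\gamma-1)\Bigr\},\qquad
\alpha_N=1-\frac{\eta(\gamma-1)}{\sigma N}.
\]
Note that $\alpha_N\in(0,1]$ for $N>N_\eta$.

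\begin{corollary}\label{cor:decrease}
Let Assumption~\ref{asm:controllability} hold, $\eta\ge\gamma\sigma$, $N>N_\eta$ and $x\in\mathcal{X}_{N,\eta}$. Then the closed loop stays in $\mathcal{X}_{N,\eta}$, and
\begin{equation}\label{eq:decrease}
h_{k+1}\le h_k-\alpha_N\ell_k\qquad\text{for all }k\in\mathbb{N}_0 .
\end{equation}
\end{corollary}

\begin{proof}
It suffices to treat $k=0$. Let $a=\eta/\sigma$, so that $1\le\gamma\le a<N$. The selected minimizer $(u,r_0)$ has tracking cost $J=V_N(x,r_0)$, since a cheaper input for $r_0$ would improve~\eqref{eq:mpc}. We have $J\le a\sigma$, and Assumption~\ref{asm:controllability} gives $J\le\gamma\ell_0$ if $\ell_0\le\sigma$. Hence $J\le a\min\{\ell_0,\sigma\}$, and the last $N-1$ inputs of $u$ have average cost
\[
\frac{J-\ell_0}{N-1}\le\frac{a-1}{N-1}\min\{\ell_0,\sigma\}\le\frac aN\min\{\ell_0,\sigma\}\le\sigma .
\]
Lemma~\ref{lem:extension}, applied to these inputs, yields
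\[
V_N(x_1,r_0)\le J-\ell_0+(\gamma-1)\frac aN\ell_0=J-\alpha_N\ell_0\le\eta .
\]
Thus $r_0$ is a feasible reference in~\eqref{eq:mpc} at $x_1$. Adding $\lambda(N)T(r_0)$ gives~\eqref{eq:decrease}.
\end{proof}

\section{Transient performance estimate}

To compare the closed loop with optimal trajectories, we need $\rd$ to be a feasible reference in~\eqref{eq:mpc} for every horizon. The next proposition is the key step: the optimal cost for $\rd$ is bounded in terms of the optimal cost for any other reference. Define $\rho>0$, $\tau$ and $b$ by
\begin{equation}\label{eq:constants}
\omega(\rho)=\frac\sigma2,\qquad \tau=\frac{c_2^{\mathrm r}\rho^2}{c_1^{\mathrm r}},\qquad b=1+\frac{2\omega(D)}{\sigma}.
\end{equation}

\begin{proposition}\label{prop:comparison}
Let Assumptions~\ref{asm:change}--\ref{asm:descent} hold. Then, for all $x\in\mathbb{R}^n$, $r\in\mathbb{S}$ and $N\in\mathbb{N}_0$,
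\begin{equation}\label{eq:comparison}
V_N(x,\rd)\le\gamma\sigma+b\Bigl(V_N(x,r)+\frac{\gamma\sigma}{\tau}T(r)\Bigr).
\end{equation}
\end{proposition}

\begin{proof}
We use strong induction on the nonnegative integer $N+\lfloor T(r)/\tau\rfloor$, simultaneously for all $x$. There is nothing to prove if $N=0$ or $V_N(x,r)=\infty$. Otherwise, let $u$ attain $V_N(x,r)$, and put $s=\ell(x,u(0),r)$ and $x^+=f(x,u(0))$.

\emph{Case 1: $s>\sigma/2$.} Assumption~\ref{asm:change} gives $\ell(x,u(0),\rd)\le s+\omega(D)\le bs$. Therefore
\[
V_N(x,\rd)\le bs+V_{N-1}(x^+,\rd),\qquad V_{N-1}(x^+,r)\le V_N(x,r)-s .
\]
These two inequalities and the induction hypothesis for $(N-1,r)$ at $x^+$ give~\eqref{eq:comparison}.

\emph{Case 2: $s\le\sigma/2$.} Every $\hat r\in\mathbb{S}$ with $|\hat r|_r\le\rho$ satisfies $\ell^*(x,\hat r)\le s+\omega(\rho)\le\sigma$ by Assumption~\ref{asm:change}, and hence $V_N(x,\hat r)\le\gamma\sigma$ by Assumption~\ref{asm:controllability}. If $|r|_{\rd}\le\rho$, the choice $\hat r=\rd$ proves~\eqref{eq:comparison}. If not, Assumption~\ref{asm:descent} with $\theta=\rho/(c_1^{\mathrm r}|r|_{\rd})<1$ provides an $\hat r$ with $|\hat r|_r\le\rho$ and $T(\hat r)\le T(r)-\tau$. Then
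\[
V_N(x,\hat r)+\frac{\gamma\sigma}{\tau}T(\hat r)\le\frac{\gamma\sigma}{\tau}T(r),
\]
and the induction hypothesis for $(N,\hat r)$ at $x$ gives~\eqref{eq:comparison}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:transient}
Let Assumptions~\ref{asm:offset} and~\ref{asm:change}--\ref{asm:descent} hold. Given $\tilde\eta\ge\gamma\sigma$ and $\tilde N>N_{\tilde\eta}$, define $\hat\eta$ and $\delta\in\mathcal{L}$ by
\begin{equation}\label{eq:etahat}
\hat\eta=\gamma\sigma+b\Bigl(2\tilde\eta+\frac{\gamma\sigma}{\tau}\alpha^T_{\mathrm{up}}(D)\Bigr),\qquad
\delta(K)=\frac{2\hat\eta^2}{\sigma(K+1)} .
\end{equation}
Then, for all $\eta\ge\hat\eta$, $N>N_\eta$ and $x\in\mathcal{X}_{\tilde N,\tilde\eta}$, the closed loop is defined for all times, and for all $K\in\mathbb{N}_0$
\begin{equation}\label{eq:transient}
\Jd_K(x,\mu_{N,\eta})\le\frac{1}{\alpha_N}\bigl(V_K(x,\rd)+\delta(K)\bigr)
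+\sum_{k=0}^{K-1}\bigl(c_5^\ell|r_k|_{\rd}^2+c_6^\ell|r_k|_{\rd}\bigr).
\end{equation}
In particular, \eqref{eq:transient} holds with $\inf_{u\in\mathbb{U}^K_{\mathcal{B}_\kappa(\xd)}(x)}\Jd_K(x,u)$ in place of $V_K(x,\rd)$, for every $\kappa\ge0$.
\end{theorem}

\begin{proof}
Since $x\in\mathcal{X}_{\tilde N,\tilde\eta}$, there are a feasible $u$ and an $r\in\mathbb{S}$ with $J_{\tilde N}(x,u,r)\le\tilde\eta<\tilde N\sigma$. Lemma~\ref{lem:extension} gives $V_M(x,r)\le\tilde\eta+(\gamma-1)\sigma\le2\tilde\eta$ for every horizon $M$. By Proposition~\ref{prop:comparison},
\begin{equation}\label{eq:uniform}
V_M(x,\rd)\le\hat\eta\qquad\text{for all }M\in\mathbb{N}_0 .
\end{equation}
Hence $\rd$ is a feasible reference in~\eqref{eq:mpc}, so $x\in\mathcal{X}_{N,\eta}$ and $h_0\le V_N(x,\rd)$. Using Assumption~\ref{asm:change} and then summing~\eqref{eq:decrease}, we obtain
\begin{equation}\label{eq:summed}
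\Jd_K(x,\mu_{N,\eta})\le\sum_{k=0}^{K-1}\bigl(\ell_k+\omega(|r_k|_{\rd})\bigr)
\le\frac{V_N(x,\rd)}{\alpha_N}+\sum_{k=0}^{K-1}\omega(|r_k|_{\rd}).
\end{equation}
It remains to show that
\begin{equation}\label{eq:horizons}
V_M(x,\rd)\le V_K(x,\rd)+\delta(K)\qquad\text{for all }M\in\mathbb{N}.
\end{equation}
Note that $\hat\eta/\sigma\ge\gamma\ge1$. If $K<\hat\eta/\sigma$, then $\delta(K)\ge\hat\eta$ and~\eqref{eq:uniform} suffices. If $K\ge\hat\eta/\sigma$, then $V_K(x,\rd)\le\hat\eta\le K\sigma$. Lemma~\ref{lem:extension} then applies to a sequence attaining $V_K(x,\rd)$, and its error term is at most $(\gamma-1)\hat\eta/K\le\delta(K)$. This proves~\eqref{eq:transient}. The last claim holds because every element of $\mathbb{U}^K_{\mathcal{B}_\kappa(\xd)}(x)$ is feasible and thus costs at least $V_K(x,\rd)$.
\end{proof}

The statement of~\cite[Thm.~2]{Ehmann2025} is the case $\kappa=c_{\mathrm s}|x|_{\xd}\gamma_{\mathrm s}^K$, where $c_{\mathrm s}$ and $\gamma_{\mathrm s}$ are the exponential stability constants of standard MPC. Since every radius is covered, these constants play no role here. Formula~\eqref{eq:etahat} shows directly that $\hat\eta$ and $\delta$ do not depend on $\eta$, $N$, $x$, $\lambda$ or $\tilde N$. The theorem also holds with an exponentially decaying $\delta$, see the Appendix.

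\section{Asymptotic performance estimate}

We next compare the closed-loop cost with the infinite horizon optimum
\[
V_\infty(x)=\inf_{u\in\mathbb{U}^\infty_{\{\xd\}}(x)}\Jd_\infty(x,u).
\]
The task is to show that the sum in~\eqref{eq:summed} is small uniformly in $K$. For large $\lambda(N)$, this only requires comparing the optimal reference with $\rd$.

\begin{theorem}\label{thm:asymptotic}
Let Assumptions~\ref{asm:offset}--\ref{asm:scaling} hold, let $\tilde\eta$, $\tilde N$, $\hat\eta$ and $\delta$ be as in Theorem~\ref{thm:transient}, and fix $\eta\ge\hat\eta$. Then, uniformly in $x\in\mathcal{X}_{\tilde N,\tilde\eta}$,
\[
\lim_{N,K\to\infty}\Jd_K(x,\mu_{N,\eta})=V_\infty(x).
\]
More precisely, let $c=c_2^\ell\hat\eta/\sigma$ and $q=\sqrt{1-c_1^\ell/(8c)}\in(0,1)$. If $N>N_\eta$ is so large that $\alpha_N\ge1/2$ and $c_2^{\mathrm r}\lambda(N)\ge4c$, then for all $x\in\mathcal{X}_{\tilde N,\tilde\eta}$ and $K\in\mathbb{N}_0$
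\begin{equation}\label{eq:rate}
V_\infty(x)-\delta(K)\le\Jd_K(x,\mu_{N,\eta})\le\frac{V_\infty(x)}{\alpha_N}+E_N,\qquad
E_N=\frac{1}{1-q}\,\omega\Biggl(\sqrt{\frac{\hat\eta}{c_2^{\mathrm r}\lambda(N)}}\Biggr).
\end{equation}
\end{theorem}

\begin{proof}
Assumption~\ref{asm:descent} with $\theta=1$ and $T\ge0$ imply $T(r)\ge c_2^{\mathrm r}|r|_{\rd}^2$. Thus
\begin{equation}\label{eq:reference}
c_2^{\mathrm r}\lambda(N)|r_k|_{\rd}^2\le h_k .
\end{equation}
We have $h_k\le h_0\le\hat\eta$ by~\eqref{eq:decrease} and~\eqref{eq:uniform}. If $\ell^*(x_k,\rd)\le\sigma$, then Assumption~\ref{asm:controllability} and $\gamma\sigma\le\eta$ make $\rd$ a feasible reference at $x_k$, and $h_k\le\gamma\ell^*(x_k,\rd)$. So $h_k\le(\hat\eta/\sigma)\ell^*(x_k,\rd)$ whether or not $\ell^*(x_k,\rd)\le\sigma$. Assumption~\ref{asm:quadratic} and~\eqref{eq:reference} now give
\[
h_k\le c|x_k|_{\xd}^2\le2c|x_k|_{x_{r_k}}^2+2c|r_k|_{\rd}^2\le\frac{2c}{c_1^\ell}\ell_k+\frac{h_k}{2}.
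\]
Hence $\ell_k\ge c_1^\ell h_k/(4c)$, and~\eqref{eq:decrease} yields $h_{k+1}\le q^2h_k$. Inserting $h_k\le q^{2k}\hat\eta$ into~\eqref{eq:reference} and using $\omega(q^ks)\le q^k\omega(s)$, we find
\begin{equation}\label{eq:series}
\sum_{k=0}^\infty\omega(|r_k|_{\rd})\le E_N .
\end{equation}

Let $W=\sup_{M\in\mathbb{N}}V_M(x,\rd)\le\hat\eta$. By~\eqref{eq:summed} and~\eqref{eq:series}, the closed loop has total cost at most $W/\alpha_N+E_N$. This is finite, so $x_k\to\xd$ by Assumption~\ref{asm:quadratic}. Therefore
\[
W\le V_\infty(x)\le\Jd_\infty(x,\mu_{N,\eta})\le\frac{W}{\alpha_N}+E_N ,
\]
where the first inequality follows by truncating infinite sequences. Letting $N\to\infty$ gives $\alpha_N\to1$ and $E_N\to0$, whence $W=V_\infty(x)$. This proves the upper bound in~\eqref{eq:rate}. For the lower bound, \eqref{eq:horizons} gives $\Jd_K(x,\mu_{N,\eta})\ge V_K(x,\rd)\ge W-\delta(K)$. The uniform limit follows from~\eqref{eq:rate} and $V_\infty(x)\le\hat\eta$.
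\end{proof}

For fixed $\eta$, the excess cost is thus $O(1/N+1/\sqrt{\lambda(N)})$. Bounding the reference error by the value function follows~\cite[Lems.~4 and~5]{Koehler2023} and~\cite[Lem.~3]{Ehmann2025}. The additional point here is that $q$ does not depend on $N$. The proof of~\cite[Thm.~3]{Ehmann2025} exchanges the limit $N\to\infty$ with the series in~\eqref{eq:series}, citing summability for each $N$ and uniform convergence of the terms. These two properties alone do not permit the exchange, as terms equal to $1/N$ for $k<N$ and to $0$ otherwise show. Estimate~\eqref{eq:series} justifies it.

\section{Example: Scalar integrator}

A variant of~\cite[Ex.~1]{Koehler2023} allows the estimates to be compared with an exact solution. Let $f(x,u)=x+u$, $\mathbb{Z}=X\times U=[-2,2]\times[-4,4]$, $\mathbb{S}=[-1,1]\times\{0\}$, $\ell(x,u,r)=(x-x_r)^2$, $T(r)=x_r^2$ and $\lambda=\lambda(N)\ge1$. Every reference can be reached in one step, so we may take $\gamma=1$ and $\sigma=14$. Assumption~\ref{asm:change} holds with $\omega(s)=s^2+6s$, and Assumption~\ref{asm:descent} with $\hat r=(1-\theta)r$ and $c_1^{\mathrm r}=c_2^{\mathrm r}=1$. Then~\eqref{eq:constants} gives $\rho=\tau=1$ and $b=2$. For $\tilde\eta=14$ and $\alpha^T_{\mathrm{up}}(s)=s^2$, we get $\hat\eta=98$, although $V_N(x,\rd)=x^2\le4$ for $N\ge1$.

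For $\eta\ge\hat\eta$ and $N>N_\eta$, the optimal reference state is $x/(1+\lambda)$, and the closed loop moves there in one step. Since $V_\infty(x)=x^2$,
\[
\Jd_\infty(x,\mu_{N,\eta})-V_\infty(x)=\frac{x^2}{\lambda(\lambda+2)} .
\]
The condition $\lambda(N)\to\infty$ therefore cannot be dropped from Theorem~\ref{thm:asymptotic}, while $\hat\eta$ and the rate in~\eqref{eq:rate} can be conservative.

\section{Conclusion}

Under local cost controllability and the stated conditions on the costs, the transient estimate of~\cite{Ehmann2025} reduces to two facts about open-loop value functions. A trajectory with small average cost can be extended cheaply, and the optimal cost for the target is affinely bounded by the tracking and offset costs of any other reference. Closed-loop stability is not needed for this estimate. With quadratic bounds on the stage cost and an offset weight tending to infinity, asymptotic optimality follows with a rate. We have not attempted to find the smallest admissible $\hat\eta$ or the best rate.

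\appendix
\section{An exponentially decaying error term}

This refinement is not used above. Let $a=\hat\eta/\sigma>\gamma$. We show that~\eqref{eq:horizons}, and hence both theorems, also hold with
\[
\delta(K)=a\hat\eta\,(1-1/a)^{K-1}.
\]
The argument is the usual geometric decay of optimal tails, cf.~\cite{Gruene2012}. For $K=0$, the claim follows from~\eqref{eq:uniform}. For $K\ge1$, let $u$ attain $V_K(x,\rd)$, with stage costs $s_0,\dots,s_{K-1}$. By optimality, the tails satisfy
\[
S_k=s_k+\dots+s_{K-1}=V_{K-k}(x_u(k,x),\rd)\le\hat\eta .
\]
Thus $S_k\le as_k$, by Assumption~\ref{asm:controllability} if $s_k\le\sigma$, and by $\hat\eta=a\sigma$ otherwise. It follows that $S_{k+1}\le(1-1/a)S_k$ for $k<K-1$, so $as_{K-1}=aS_{K-1}\le\delta(K)$. If $s_{K-1}>\sigma$, then $V_M(x,\rd)\le\hat\eta\le as_{K-1}$. If $s_{K-1}\le\sigma$, the construction in Lemma~\ref{lem:extension} with $p=K-1$ gives $V_M(x,\rd)\le V_K(x,\rd)+(\gamma-1)s_{K-1}$. Both cases yield~\eqref{eq:horizons}.

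\end{document}
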